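# EnsembleProbe: Optimal Vote Complexity of Short Certified Explanations for Random Subspace Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Jia recently proposed to turn the votes of a random subspace ensemble into an explanation that provably contains adversarially modified features. We determine how many votes this takes when the explanation is short.

Suppose each vote sees $k$ of $d$ features and misses $T$ given features with probability $q$. Suppose the clean prediction keeps a gap $\gamma$ after any $T$ features are deleted, and put $M=(1-q)/(q\gamma^2)$. An attack flips the prediction by modifying at most $T$ features. We must list $e$ features that include $r$ modified ones, with probability at least $1/2$ over fresh randomness. Assume $r\le 1+\gamma d/(8k)$, $\gamma\ge 64T/d$ and $T\max\{2,M\}\le d-k$, and that the gap leaves room for an attack. We prove the following.

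1. The shortest possible list has length $\Theta(rM)$.
2. For lists from a large constant times $rM$ up to $r(d/T)^{1-c}$, with $c>0$ fixed and $d/T$ large, the optimal number of votes is $\Theta(rM\log(d/T))$. The lower bound allows arbitrary adaptive queries. A non-adaptive method with correlated masks attains it.
3. If $\gamma\le(1-q)/8$, every method that only reuses independent votes needs $\Omega\big(\min\{T,d/k\}\,M\log\frac{d}{18T^2e}\big)$ of them, even for $r=1$. This can be exponentially more than the optimum.

## 1 Introduction

The random subspace method (Ho, 1998) classifies an input by letting a base model vote on random groups of features. It underlies certified defenses against sparse attacks (Levine & Feizi, 2020). When an attacker exceeds the certified budget and flips the prediction, the user would like to learn which features were changed.

Wang and Jia (2026) formalized this as *certified detection*: the $e$ reported features must contain at least $r$ modified ones. Their method, EnsembleSHAP, scores a feature by how often the groups containing it vote for the predicted label. Its main attraction is that it reuses the independent votes drawn for the prediction.

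Two questions remain. First, their guarantee concerns the exact scores of the attacked input, which are averages over all $\binom dk$ groups. It does not say how many votes certified detection requires. Second, it is not known whether reusing independent votes is a good way to spend the query budget.

**Our contributions.** We prove lower bounds on the list length and the number of votes of every attribution method. We then design EnsembleProbe, which matches both bounds for short explanations, under the gap and size conditions stated in the abstract. Each detected feature costs $\Theta(M)$ places in the list and $\Theta(M\log(d/T))$ votes. Finally, we show that independent votes can be far from optimal. For example, take $k=d^{2/3}$, $T=d^{1/3}$, a small constant gap and a list of large constant length. Detecting one modified feature then takes $\Theta(\log d)$ votes in general, but $\Theta(d^{1/3}\log d)$ independent votes.

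## 2 Background and Related Work

### 2.1 Random Subspace Method

**Building an ensemble model.** An input is $x\in\Sigma^d$. A base model $f$ maps partially masked inputs to labels in $[C]$. A *group* is a $k$-subset $z\subseteq[d]$, and $h_x(z)$ is the label that $f$ returns when all features outside $z$ are masked. Unless stated otherwise, $z$ is uniformly random. Define
$$p_c(x)=\Pr[h_x(z)=c],\qquad p_c(x\setminus A)=\Pr[h_x(z)=c\mid z\cap A=\emptyset].$$
The ensemble predicts $H(x)=\arg\max_c p_c(x)$. Its margin $\Delta(x)$ is the difference between the two largest values of $p_c(x)$. A *vote* is one query to $f$.

A group misses $t$ given features with probability
$$q_t=\binom{d-t}{k}\Big/\binom dk=\prod_{i=0}^{k-1}\Big(1-\frac{t}{d-i}\Big).$$
For an attack budget $T$, write $q=q_T$, $\mu=1-q$ and $\lambda=kT/d$. The union bound and $q\le(1-T/d)^k$ give
$$\max\{T/d,\ \tfrac12\min\{1,\lambda\}\}\le\mu\le\lambda. \tag{1}$$
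The symbol $\lesssim$ hides absolute constants only.

### 2.2 Feature Attribution

**Attribution with guarantees.** Besides EnsembleSHAP, the closest work is TracLLM (Wang et al., 2025). It locates responsible texts by adaptive halving, and its guarantee assumes that the output is an AND or an OR of their presence. Karakaya and Ercetin (2026) bound the number of masking queries needed to recover a sparse explanation, with achievability in a linear Gaussian model. We allow an arbitrary base model.

**Related search problems.** In group testing with a known number $T$ of defectives, finding $r$ of them takes $\Theta(r\log(d/T))$ randomized tests (Bshouty & Haddad-Zaknoon, 2023). Our result is an analogue in which every test that touches a defective is answered adversarially, and the other tests are only slightly biased toward the right answer. The factor $M$ is the price of this change.

**Techniques we build on.** Random restrictions were used to expose influential coordinates as degree-one Fourier coefficients by De, Mossel and Neeman (2019) and by Iyer, Tal and Whitmeyer (2021). Their query bounds grow with the number of relevant coordinates. Spreading effort over signal strengths is Levin's work investment strategy (see Goldreich, 2017). Our new ingredient for the upper bound is a pair of moment estimates that give the optimal factor $M$ with no logarithmic loss. Our hard instance is a threshold version of the tribes function of Ben-Or and Linial (1985). Its analysis uses the real-rootedness approach to empty-cell counts (Vatutin & Mikhailov, 1982), and we prove the version we need.

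## 3 Algorithm Design

### 3.1 Problem Formulation

An *attack* on $x$ is an input $x'$ with $H(x')\ne H(x)$ that differs from $x$ on a set $x\ominus x'$ of at most $T$ features. We consider two classes of clean inputs.

- An input $x$ with $H(x)=y$ is **stable** if $p_y(x\setminus A)-p_c(x\setminus A)\ge\gamma$ for all $c\neq y$ and all $|A|\le T$.
- It is **confident** if $\Delta(x)\ge\mu+q\gamma$.

Confidence can be checked from the clean margin alone. It implies stability, because the gap after deleting $A$ is at least $1-(1-\Delta)/q_{|A|}\ge 1-(1-\Delta)/q$. We prove upper bounds for stable inputs and lower bounds for confident inputs, so every result holds for both classes.

An attribution method receives the parameters, $x'$, $H(x')$ and query access to $f$. It does not see $x$. It uses at most $N$ votes and returns a list $E$ of at most $e$ features.

**Definition 1.** A method is *$(e,r,\beta)$-certified* on a class if, for every base model, every $x$ in the class and every attack $x'$ on $x$,
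$$\Pr\big[\,|E\cap(x\ominus x')|\ge r\,\big]\ge1-\beta .$$
The probability is over the method's randomness, which is drawn after $x'$ is fixed.

Throughout, we assume
$$1\le T\le\frac{d-k}2,\qquad \frac{64T}{d}\le\gamma\le\min\Big\{1,\frac\mu q\Big\},\qquad\text{and put}\quad M=\frac{\mu}{q\gamma^2}. \tag{2}$$
The upper limit on $\gamma$ loses nothing. After a stable input is modified, its clean label still leads by at least $q\gamma-\mu$, so no attack exists when $\gamma>\mu/q$. From (1) and (2) we get $\gamma\le2\mu$, $k\ge32$ and $M\ge1/(2q)$.

### 3.2 Design Goal

We want the list length and the number of votes to be optimal at the same time, with no dependence on the number of labels. We also want to stay close to ordinary ensemble sampling. All groups should be chosen in advance, and each one should be a uniformly random $k$-subset.

### 3.3 Our Design

EnsembleProbe freezes most features and lets a random selection of them vary. This concentrates the votes on a few of the modified features.

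**Probes.** Let
$$u=\Big\lfloor\min\Big\{\frac k2,\frac{d-k}{2T}\Big\}\Big\rfloor\ge1 .$$
A *probe* consists of a core $z_0$ of $k-u$ features and $u$ ordered pairs $(a_i,b_i)$ of further features. All these features are distinct and chosen uniformly at random. A vector $\omega\in\{\pm1\}^u$ selects the group
$$z(\omega)=z_0\cup\{a_i:\omega_i=1\}\cup\{b_i:\omega_i=-1\}.$$
For a function $g$ from groups to $\{\pm1\}$, the *weight* of pair $i$ is $w_i=\mathbb E_\omega[g(z(\omega))\,\omega_i]$. This is half the difference between the average vote given $a_i$ and the average vote given $b_i$. It therefore compares the EnsembleSHAP statistics of the two features inside the probe. Bessel's inequality gives $\sum_iw_i^2\le1$.

**Scales.** The attacker may produce a large weight in a few probes or a small weight in many. To cover both, for $j\in\mathbb Z$ let
$$\theta_j=2^j\gamma/\mu,\qquad \varepsilon_j=c_0\,\mu q\,2^{-2j+|j|/4},$$
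where $c_0$ is the small absolute constant of Lemma 2. Let $J$ be the finite set of $j$ with $\theta_j\le1$ and $\varepsilon_j\le1$.

**One round.** A round has a parameter $s\ge1$, which trades list length for votes.

1. Draw an independent uniform sign $\sigma_c$ for each label, and set $g(z)=\sigma_{h_{x'}(z)}$.
2. For each $j\in J$, draw $\lceil1/\varepsilon_j\rceil$ independent probes.
3. In each probe of scale $j$, estimate all weights by empirical means over $N_j=\lceil32\,\theta_j^{-2}\ln(8+2u\theta_j^2/s)\rceil$ independent uniform vectors $\omega$.
4. From each such probe, report both features of the $\lfloor8s/\theta_j^2\rfloor$ pairs with the largest estimated absolute weights. Report all pairs if there are fewer.

EnsembleProbe returns the union of $W=\lceil14r+56\ln(1/\beta)\rceil$ independent rounds.

**Computation cost.** Besides its $N$ votes, the method uses $O(Nd)$ elementary operations.

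## 4 Theoretical Analysis

We first give the guarantee of EnsembleProbe, then a lower bound for all methods, and finally a stronger lower bound for independent votes.

### 4.1 Certified Detection with Few Votes

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Assume (2). Let $1\le r\le1+\gamma d/(8k)$, $0<\beta<1$ and $r_\beta=r+\ln(1/\beta)$. For every $e\ge C_0r_\beta M$, EnsembleProbe with a suitable $s$ is $(e,r,\beta)$-certified on stable inputs and uses*
$$N\lesssim r_\beta M\log\Big(2+\frac{r_\beta\,d}{q\,T\,e}\Big)\lesssim r_\beta M\log\frac dT\quad\text{votes}.$$

The proof is in Appendix A. Groups that miss the modified features favor the clean label, while groups overall do not. So the average vote must move as modified features enter the group one at a time. A probe with exactly one modified feature among its pairs observes one such step.

### 4.2 Lower Bound for Every Attribution Method

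**Theorem 2.** *Assume (2), $MT\le d-k$ and $q\gamma\le\mu-2/\binom dk$. Every method that is $(e,r,1/2)$-certified on confident inputs satisfies*
$$e\ge\frac{rM}{1024},\qquad N\ge\frac{rM}{2048}\log_2\frac{rd}{48\,Te}-2 .$$
*This holds with binary features and two labels, even if the method queries $f$ adaptively on arbitrary inputs. The bound on $e$ also holds with full knowledge of $f$.*

The last assumption strengthens $\gamma\le\mu/q$ by a rounding term, so that the attack wins without a tie. The proof, in Appendix B, builds one attacked input that could have come from any of $\Omega(M)$ confident inputs by modifying disjoint blocks. The method must then locate $r$ features in a constant fraction of these blocks.

**Corollary 1.** *Under the assumptions of Theorems 1 and 2 with $\beta=1/2$, the shortest possible list has length $\Theta(rM)$. Let $C_2$ be a sufficiently large absolute constant, let $C_2rM\le e\le rd/(C_2T)$, and put $K=rd/(Te)$. The optimal number of votes $N^*$ satisfies*
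$$rM\log K\lesssim N^*\lesssim rM\log(K/q).$$
*Hence $N^*=\Theta(rM\log K)$ if $q$ is bounded away from zero. For arbitrary $q$, we have $N^*=\Theta(rM\log(d/T))$ if $e\le r(d/T)^{1-c}$ for a fixed $c>0$.*

*Proof.* The list length and the two bounds follow from the theorems. For the last claim, $1/q\le2M$ gives $(d/T)^c\le K\le K/q\le d/T$. ∎

### 4.3 The Cost of Reusing Independent Votes

A method *uses independent votes* if its only access to $f$ is through $N$ pairs $(z_i,h_{x'}(z_i))$ with independent uniform groups. It may process them in any way. The sampled version of EnsembleSHAP is such a method.

**Theorem 3.** *Assume (2).*

*(a) Suppose $MT\le d-k$ and $\gamma\le\mu/8$. Every method that uses independent votes and is $(e,1,1/2)$-certified on confident inputs has*
$$N\ge\frac{M}{88}\,\min\Big\{T,\frac dk\Big\}\,\ln\frac{d}{18\,T^2e}.$$

*(b) With unrestricted computation, $O(TM\log d)$ independent votes suffice for a method that is $(O(M),1,1/2)$-certified on stable inputs.*

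The proof is in Appendix C. Where both parts apply, they match up to constants if $kT=O(d)$ and $18T^2e\le d^{1-c}$ for a fixed $c>0$.

## 5 Comparison with EnsembleSHAP

**Number of votes.** Let $k=d^{2/3}$, $T=d^{1/3}$ and $\gamma=0.05$. Then $q\to\exp(-1)$ and $M=\Theta(1)$. For $r=1$ and a large constant $e$, Corollary 1 gives $\Theta(\log d)$ votes, while Theorem 3 gives $\Theta(d^{1/3}\log d)$ independent votes. No change to the scoring rule of EnsembleSHAP can close this gap. The gap needs a high dropping rate, since the extra factor in Theorem 3(a) is at most $d/k$.

**Attack budget.** For $r=1$, $e\le d-T$ and a positive margin, the two alternative conditions in Theorem 1 of Wang and Jia imply, respectively,
$$\frac{\Delta}{2\lambda}\ge1-\binom{d-1-T}{k-1}\Big/\binom{d-1}{k-1}\qquad\text{and}\qquad e\ge(k-1)T .$$
Both fail once $\lambda\ge2$. Our Theorem 1 has no such cutoff, and Theorem 2 shows that its cost of order $1/q$ at large budgets is unavoidable.

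The two guarantees differ in kind. Theirs concerns exact scores and takes the clean scores as input. Ours holds with probability $1-\beta$ and assumes stability.

## 6 Conclusion and Future Work

Under the conditions of Corollary 1, we determined the optimal list length for certified detection, and the optimal number of votes for short lists. Correlating the votes can save a factor of order $\min\{T,d/k\}$, while adaptivity saves at most a further constant. We did not optimize constants or run experiments. Open questions include: 1) closing the gap between $\log K$ and $\log(K/q)$ for long lists and very small $q$; and 2) treating detection sizes above $1+\gamma d/(8k)$.

## A Proof for Certified Detection with Few Votes

Define the *shift* of a set $B$ by
$$\delta_g(B)=\mathbb E[g(z)]-\mathbb E[g(z)\mid z\cap B=\emptyset].$$

*Proof sketch.* Until $r$ modified features have been found, the remaining ones have a large shift (Lemma 1). A large shift forces a large weight at one of our scales (Lemma 2). A round then reports a new modified feature with constant probability (Lemma 3). The complete proof follows.

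**Lemma 1.** *Let $x'$ be an attack on a stable input $x$, and let $A=x\ominus x'$. Let $S\subseteq A$ with $|S|\le\gamma d/(8k)$. With probability at least $1/2$ over $\sigma$, we have $|\delta_g(A\setminus S)|\ge\gamma/4$. If $S=\emptyset$, the same holds with $\gamma/2$.*

*Proof.* Let $y=H(x)$, $y'=H(x')$ and $G(z)=\mathbb I(h_{x'}(z)=y')-\mathbb I(h_{x'}(z)=y)$. Then $\mathbb EG\ge0$. The votes of $x$ and $x'$ agree on groups that miss $A$, so $\mathbb E[G\mid z\cap A=\emptyset]\le-\gamma$.

Put $B=A\setminus S$. Given that $z$ misses $B$, it meets $S$ with probability at most $|S|k/(d-T)\le\gamma/4$. Hence $\mathbb E[G\mid z\cap B=\emptyset]\le-\gamma/2$.

Let $\delta_c=p_c(x')-p_c(x'\setminus B)$. We have shown $\delta_{y'}-\delta_y\ge\gamma/2$, so some label $c$ has $|\delta_c|\ge\gamma/4$. If $S=\emptyset$, the same argument gives $\gamma/2$. Finally, $\delta_g(B)=\sum_{c'}\sigma_{c'}\delta_{c'}$. For any values of the other signs, at least one value of $\sigma_c$ gives $|\delta_g(B)|\ge|\delta_c|$. ∎

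Now fix $g$ and a set $B$. For a random probe, let $D=|w_i|$ if exactly one of the $2u$ paired features lies in $B$ and it belongs to pair $i$. Otherwise let $D=0$.

**Lemma 2.** *There is an absolute constant $c_0>0$ such that, if $|B|\le T$ and $|\delta_g(B)|\ge\gamma/4$, then $\Pr[D\ge\theta_j]\ge\varepsilon_j$ for some $j\in J$.*

*Proof.* Write $t=|B|\ge1$, $\bar k=d-k$ and $\kappa=u/k\le1/2$. For a uniform group, let $X=|z\cap B|$ and
$$\pi_n=\Pr[X=n],\qquad P_n=\Pr[X\ge n],\qquad\phi(n)=\mathbb E[g\mid X=n].$$
Let $n_0=\min\{t,\lfloor k/4\rfloor\}$. For $1\le n\le n_0$, let $\mathcal E_n$ be the event that exactly one paired feature and exactly $n-1$ core features lie in $B$. Put $v_n=\Pr[\mathcal E_n]$.

**Step 1: the probability of $\mathcal E_n$.** By symmetry, we may fix the probe and choose $B$ at random. This gives
$$v_n=\frac{2u\binom{k-u}{n-1}\binom{\bar k-u}{t-n}}{\binom dt}
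=2\kappa n\,\pi_n\cdot\frac{\binom{k-u}{n-1}}{\binom{k-1}{n-1}}\cdot\frac{\binom{\bar k-u}{t-n}}{\binom{\bar k}{t-n}}.$$
The last ratio is at least $1-uT/\bar k\ge1/2$. The other ratio equals $\prod_{i=0}^{n-2}\big(1-\frac{u-1}{k-1-i}\big)$. Since $n\le k/4$, each factor is at least $1-4\kappa/3$. By convexity, $1-4\kappa/3\ge9^{-\kappa}$ on $[0,1/2]$. Therefore
$$v_n\ge\kappa\,n\,\pi_n\,9^{-\kappa n}>0. \tag{3}$$

**Step 2: from the shift to the weights.** Condition on $\mathcal E_n$. Choose the feature of $B$ from its pair, and choose uniformly in the other pairs. The resulting group has $X=n$, and its law is invariant under the permutations that preserve $B$. So it is uniform among groups with $X=n$. Choosing the partner instead gives a uniform group with $X=n-1$. Thus
$$|\phi(n)-\phi(n-1)|\le2\,\mathbb E[D\mid\mathcal E_n].$$

We have $\delta_g(B)=\mathbb E\phi(X)-\phi(0)$. By Markov's inequality and (2), replacing $X$ by $\min\{X,n_0\}$ changes this by at most $2\Pr[X>k/4]\le8T/d\le\gamma/8$. Telescoping then gives
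$$\frac\gamma8\le\Big|\sum_{n=1}^{n_0}P_n\big(\phi(n)-\phi(n-1)\big)\Big|\le2\sum_{n=1}^{n_0}P_n\,\mathbb E[D\mid\mathcal E_n].$$
Define $L=P_n/v_n$ on $\mathcal E_n$, and $L=0$ outside these disjoint events. Then
$$\mathbb E[LD]\ge\gamma/16. \tag{4}$$

**Step 3: hypergeometric estimates.** Let $\rho_n=P_n/\pi_n$. The ratio
$$\frac{\pi_{n+1}}{\pi_n}=\frac{(k-n)(t-n)}{(n+1)(\bar k-t+n+1)}$$
is non-increasing on the support of $X$. Hence so is $\rho_n=\sum_{i\ge0}\pi_{n+i}/\pi_n$. We claim that
$$\frac{\rho_1}\kappa\le\frac4q,\qquad \rho_2\,\mathbb EX\le16\mu\rho_1\ \ (\text{if }t\ge2),\qquad \mathbb E[81^{\kappa X};X\ge1]\lesssim\mu. \tag{5}$$

For the first claim, the ratio at $n=0$ gives $\rho_1\le\frac{1-q_t}{q_t}\cdot\frac{\bar k}{kt}$. Also $\kappa\ge\frac14\min\{1,\bar k/(kT)\}$. If $\bar k\ge kT$, use $1-q_t\le kt/d$ to get $\rho_1\le1/q$. Otherwise $\rho_1/\kappa\le4(T/t)(1/q_t-1)$. The function $t\mapsto1/q_t$ is a product of positive increasing convex functions, so it is convex, and it equals $1$ at $t=0$. Thus $(T/t)(1/q_t-1)\le1/q-1$.

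For the second claim, the ratio at $n=1$ is at least $kt/(8d)=\mathbb EX/8$. So $\rho_2\le P_1/\pi_2\le8\rho_1/\mathbb EX$. Together with $\rho_2\le\rho_1$ and (1), this gives $\rho_2\mathbb EX\le8\rho_1\min\{1,\lambda\}\le16\mu\rho_1$.

For the third claim, $\mathbb E\binom Xi\le(\mathbb EX)^i/i!$ implies $\mathbb E(1+a)^X\le\exp(a\,\mathbb EX)$ for $a\ge0$. Convexity gives $81^\kappa\le1+16\kappa$. By the choice of $u$,
$$\kappa\,\mathbb EX\le uT/d\le\tfrac12\min\{1,\lambda\}\le\mu. \tag{6}$$
Hence $\mathbb E[81^{\kappa X};X\ge1]\le\exp(16\mu)-q_t\le\exp(16\mu)-1+\mu\lesssim\mu$.

**Step 4: two moments of $L$.** By (3), $P_n/v_n\le\rho_n9^{\kappa n}/(\kappa n)$. Also $P_n81^{\kappa n}\le\mathbb E[81^{\kappa X};X\ge1]$. With (5), we obtain
$$\mathbb EL^3=\sum_{n\le n_0}P_n\Big(\frac{P_n}{v_n}\Big)^2\le\frac{16}{q^2}\sum_{n\geq 1}\frac{P_n81^{\kappa n}}{n^2}\lesssim\frac{\mu}{q^2}.$$
Similarly,
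$$\mathbb EL^{3/2}\le\sum_{n\le n_0}\sqrt{\rho_n/\kappa}\;\frac{P_n3^{\kappa n}}{\sqrt n}.$$
The term $n=1$ is $\lesssim\mu/\sqrt q$. By Cauchy–Schwarz and (5), the remaining terms, if any, sum to at most
$$\sqrt{\rho_2/\kappa}\;\mathbb E\big[2\sqrt X\,3^{\kappa X}\big]\le2\sqrt{\rho_2\,\mathbb EX/\kappa}\;\sqrt{\mathbb E[9^{\kappa X};X\ge1]}\lesssim\frac{\mu}{\sqrt q}.$$
Apply Hölder's inequality with each of these moments. For every $\xi>0$ and every event $F$ with $\Pr[F]\le\mu q\xi$,
$$\mathbb E[L;F]\lesssim\mu\min\{\xi^{2/3},\xi^{1/3}\}. \tag{7}$$

**Step 5: finding the scale.** Suppose $\Pr[D\ge\theta_j]<\varepsilon_j$ for every $j\in\mathbb Z$. We have $D\le\sum_j2\theta_j\mathbb I(D\ge\theta_j)$. Use (7) with exponent $2/3$ for $j\ge0$ and exponent $1/3$ for $j<0$:
$$\mathbb E[LD]\lesssim\gamma\Big(c_0^{2/3}\sum_{j\ge0}2^{-j/6}+c_0^{1/3}\sum_{j<0}2^{-|j|/4}\Big).$$
For a small enough absolute constant $c_0$, this contradicts (4). So some $j$ has $\Pr[D\ge\theta_j]\ge\varepsilon_j>0$. This forces $\varepsilon_j\le1$. It also forces $\theta_j\le1$, since $D\le1$. Thus $j\in J$. ∎

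**Lemma 3.** *A round reports at most $C_1sM$ features, for an absolute constant $C_1$. It uses $\lesssim M\log\big(2+\frac{d}{qTMs}\big)$ votes. For fixed $\sigma$ and any $B$ with $|B|\le T$ and $|\delta_g(B)|\ge\gamma/4$, it reports a feature of $B$ with probability at least $0.3$.*

*Proof.* For $j\in J$ we have $\lceil1/\varepsilon_j\rceil\le2/\varepsilon_j$ and
$$\frac1{\varepsilon_j\theta_j^2}=\frac{M}{c_0}\,2^{-|j|/4}.$$
Summing over $j$ bounds the list length. By (6), $u\theta_j^2=4^ju/(\mu qM)\le4^jd/(qTM)$. So the number of votes is
$$\lesssim M\sum_j2^{-|j|/4}\Big(|j|+\log\Big(2+\frac d{qTMs}\Big)\Big)\lesssim M\log\Big(2+\frac d{qTMs}\Big).$$

Take the scale $j$ from Lemma 2 and write $\theta=\theta_j$. With probability at least $1-\exp(-1)>0.6$, some probe of this scale has $D\ge\theta$. Condition on the probes and fix one such probe. Call a pair *inaccurate* if the estimate of its weight errs by at least $\theta/4$. By Hoeffding's inequality, each pair is inaccurate with probability at most
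$$2\exp(-N_j\theta^2/32)\le\frac1{4+u\theta^2/s}.$$
Hence the pair that meets $B$ is inaccurate with probability at most $1/4$. By Markov's inequality, more than $4s/\theta^2$ pairs are inaccurate with probability at most $1/4$.

Suppose neither event occurs. The pair that meets $B$ then has estimated absolute weight above $3\theta/4$. Every pair with this property is inaccurate or has $|w_i|>\theta/2$. Since $\sum_iw_i^2\le1$, there are at most $4s/\theta^2+4/\theta^2\le8s/\theta^2$ such pairs, so all of them are reported. ∎

*Proof of Theorem 1.* Set $s=e/(C_1WM)$, which is at least $1$ if $C_0$ is large. Lemma 3 gives the list length and the first bound on $N$. The second bound follows from $e\ge C_0r_\beta M$ and $qM\ge1/2$.

Condition on the earlier rounds, and let $S$ be the set of modified features they reported. If $|S|<r$, Lemmas 1 and 3 show that the next round reports a new modified feature with probability at least $0.15>1/7$. The failure probability is therefore at most $\Pr[\mathrm{Bin}(W,1/7)<r]$. This binomial has mean at least $2r+8\ln(1/\beta)$, so the Chernoff bound makes the probability at most $\beta$. ∎

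## B Proof for the General Lower Bound

*Proof sketch.* We hide $m=\Theta(M)$ disjoint blocks of $T$ features. The base model votes for the attacker's label when the group misses few blocks. Deleting any one block restores the clean label, so each block could be the modified set. A vote reveals one bit, which limits how many blocks can be located.

**From tables to base models.** In Appendices B and C, $g$ is a $\{0,1\}$-valued function on groups. Define a base model $f_g$ on binary inputs as follows. If the visible positions form a group $z$ and all visible symbols are $0$, it returns $1+g(z)$. Otherwise it returns $1$.

Let $x'=0^d$. For a $T$-set $A$, let $x^A$ be its indicator vector, and put
$$\Gamma(A)=\mathbb E[1-2g(z)\mid z\cap A=\emptyset].$$
Then $p_1(x^A)-p_2(x^A)=\mu+q\Gamma(A)$. Consequently:

(∗) If $\mathbb Eg>1/2$ and $\Gamma(A)\ge\gamma$, then $x^A$ is confident, and $x'$ is an attack on it with modified set $A$.

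For disjoint $T$-sets $A_1,\dots,A_m$, called blocks, let $Y$ be the number of blocks that a uniform group misses. Note that $\mathbb EY=mq$.

**Lemma 4.** *If $mT\le(d-k)/2$, then for every real $\nu$,*
$$\mathbb E|Y-\nu|\ge\frac{mq\mu}{2\sqrt{3mq\mu+1}}.$$

*Proof.* We first show that $Y$ is distributed as a sum of independent Bernoulli variables. We have
$$\mathbb E(1+\zeta)^Y=\sum_{j=0}^m\binom mj\zeta^j\prod_{i=0}^{k-1}\Big(1-\frac{jT}{d-i}\Big).$$
This polynomial arises from $(1+\zeta)^m$ by applying the maps $P\mapsto P-\zeta P'/a$ with $a=(d-i)/T>m$.

Each map preserves the class of degree-$m$ polynomials with positive coefficients and only real roots, by an argument of Laguerre. The coefficients stay positive because $a>m$. On the negative axis, $(-\zeta)^{-a}P(\zeta)$ has $m$ zeros, counted with multiplicity, and tends to $0$ at $-\infty$. By Rolle's theorem, its derivative $(-\zeta)^{-a-1}(aP-\zeta P')$ also has $m$ negative zeros. So the probability generating function of $Y$ has only real roots, and it factors into Bernoulli generating functions.

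Next we bound $V=\operatorname{Var}Y=mq\mu-m(m-1)(q^2-q_{2T})$. For $0\le i<k$, put $\tau_i=T/(d-i-T)\le T/(d-k-T)\le1$. Then $1/q=\prod_i(1+\tau_i)$ and $q_{2T}/q^2=\prod_i(1-\tau_i^2)$. Thus $\sum_i\tau_i\le\mu/q$, and
$$q^2-q_{2T}\le q^2\sum_i\tau_i^2\le\frac{q\mu T}{d-k-T}.$$
Since $(m-1)T\le(d-k-T)/2$, we get $V\ge mq\mu/2$.

Finally, let $Z=Y-Y'$, where $Y'$ is an independent copy of $Y$. It is distributed as a sum of independent symmetric variables with values in $\{0,\pm1\}$. So $\mathbb EZ^2=2V$ and $\mathbb EZ^4\le2V+12V^2$. By the triangle inequality and Hölder's inequality,
$$\mathbb E|Y-\nu|\ge\tfrac12\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{2(\mathbb EZ^4)^{1/2}}\ge\frac V{\sqrt{6V+1}}.$$
The right side increases with $V$, which proves the lemma. ∎

**Lemma 5.** *Under the assumptions of Theorem 2, there are $m\ge M/512$ disjoint blocks and a table $g$ with $\mathbb Eg>1/2$ and $\Gamma(A_j)\ge\gamma$ for every $j$.*

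*Proof.* **Case 1: $\gamma\le\mu/8$.** Here $M\ge64/(q\mu)\ge256$. Take $m=\lfloor M/64\rfloor\ge M/80$. Then $mT\le(d-k)/2$, and
$$3mq\mu+1\le\frac{3\mu^2}{64\gamma^2}+\frac{\mu^2}{64\gamma^2}=\frac{\mu^2}{16\gamma^2}.$$
Lemma 4 gives $\mathbb E|Y-\nu|\ge2\gamma mq$ for every $\nu$.

Fix a permutation of order $m$ that shifts the blocks cyclically. Its orbits on groups have size at most $m$, and $Y$ is constant on each orbit. Starting from $g=0$, set $g=1$ on orbits in non-decreasing order of $Y$, and stop as soon as $\mathbb Eg>1/2$. Then $2\mathbb Eg-1\le2m/\binom dk$.

Let $\nu$ be the value of $Y$ on the last orbit added. Since $\Pr[Y\ge\nu]\ge1/2$, Markov's inequality gives $\nu\le2mq$. By construction, $(1-2g)(Y-\nu)=|Y-\nu|$. By cyclic symmetry, all blocks have the same value $\Gamma$. Therefore
$$mq\,\Gamma=\mathbb E[(1-2g)Y]=\mathbb E|Y-\nu|-\nu(2\mathbb Eg-1)\ge mq\Big(2\gamma-\frac{4m}{\binom dk}\Big).$$
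Since $m\le d/2$ and $\binom dk\ge\binom d2\ge d^2/4$, the subtracted term is at most $8/d\le\gamma$. So $\Gamma\ge\gamma$.

In the two remaining cases $\gamma>\mu/8$. Together with (2), this gives
$$\frac1{2\min\{q,\mu\}}\le M\le\frac{128}{\min\{q,\mu\}}.$$
We will choose $m$ between $1/(4\min\{q,\mu\})$ and $1/(2\min\{q,\mu\})$. Then $M/512\le m\le M$, so the blocks fit in $[d]$.

**Case 2: $\gamma>\mu/8$ and $q<1/2$.** Take $m=\lceil1/(2q)\rceil-1$ and $g=\mathbb I(Y=0)$. Then $\mathbb Eg\ge1-mq>1/2$ and $\Gamma(A_j)=1$.

**Case 3: $\gamma>\mu/8$ and $q\ge1/2$.** Take $m=\lfloor1/(2\mu)\rfloor$. Set $g=1$ on all groups that meet a block. These form a fraction at most $m\mu\le1/2$ of all groups. Add further groups one at a time until $\mathbb Eg>1/2$. Then $\mu-q\Gamma(A_j)=2\mathbb Eg-1\le2/\binom dk$, so $\Gamma(A_j)\ge\gamma$ by assumption. ∎

*Proof of Theorem 2.* Relabel the features in Lemma 5 by a uniformly random permutation, and run the method on $f_g$ and $x'=0^d$. Say that a list *catches* a block if it contains at least $r$ of its features. By (∗), each block is caught with probability at least $1/2$. A list catches at most $e/r$ blocks, so $e\ge rm/2\ge rM/1024$. This step does not restrict access to $f$.

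Let $K=rd/(Te)$. If $K\le48$, the bound on $N$ is trivial, so assume $K>48$. Fix the method's coins so that the expected fraction of blocks caught, over the relabeling, is at least $1/2$. Then at least $m/4$ blocks are caught with probability at least $1/4$.

Neither $x'$ nor $H(x')$ depends on the relabeling, and each vote has two possible answers. So the method has at most $2^N$ possible output lists. A fixed list catches $n$ specified blocks with probability at most
$$\binom Tr^{n}(e/d)^{rn}\le(3/K)^{rn}.$$
Take $n=\lceil m/4\rceil$. A union bound over lists and sets of blocks gives
$$\frac14\le2^N\,2^m\,(3/K)^{rm/4}\le2^N(48/K)^{rm/4}.$$
Hence $N\ge\frac{rm}4\log_2(K/48)-2$, and $m\ge M/512$ completes the proof. ∎

## C Proof for Independent Votes

*Proof of Theorem 3(a).* For a $T$-set $A$, draw a table $g$ with independent entries such that
$$\mathbb E[2g(z)-1]=\begin{cases}-2\gamma,&z\cap A=\emptyset,\\ 3\gamma q/\mu,&z\cap A\ne\emptyset.\end{cases}$$
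Both values lie in $[-3/8,3/8]$, and they differ by at most $3\gamma/\mu$.

**The table is valid with high probability.** The average of $2g-1$ over all groups has mean $q\gamma$, and $\Gamma(A)$ has mean $2\gamma$. By Hoeffding's inequality, each condition of (∗) fails with probability at most $\exp\big(-\binom dkq^2\gamma^2/2\big)$.

We have $q\gamma^2=\mu/M\ge d^{-2}$ and $q\ge64/(M\mu)\ge1/d$. Also $k\ge32$ and $d-k\ge M\ge256$, so $\binom dk\ge(d/5)^5\ge20d^3$. Each failure probability is therefore at most $\exp(-10)$.

Run the method on $f_g$ and $x'=0^d$, always supplying the label $2$. Its list meets $A$ with probability at least $1/3$, over the table, the groups and its coins.

**Nearby sets are hard to distinguish.** Let $Q_A$ be the law of $N$ independent votes in which the label is redrawn even when a group repeats. The real votes can be simulated from these by giving each repeated group its first label. So we may regard $E$ as computed from a sample of $Q_A$ and independent coins.

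Let $i\in A$, $i'\notin A$ and $A'=(A\setminus\{i\})\cup\{i'\}$. The label distributions for $A$ and $A'$ differ only on groups that miss exactly one of the two sets. Such groups have probability $2qk/(d-T)\le4qk/d$. On each of them, the $\chi^2$-divergence between the labels is at most $(3\gamma/\mu)^2/(1-9/64)\le11\gamma^2/\mu^2$. By (1), the divergence of one vote is at most
$$\chi:=\frac{44k}{d\mu M}\le\frac{88}{M\min\{T,d/k\}}.$$
Cauchy–Schwarz and independence give
$$Q_A[i\in E]^2\le Q_{A'}[i\in E]\,(1+\chi)^N .$$

Now choose $(A,i,i')$ uniformly. The average of $Q_A[i\in E]$ is at least $1/(3T)$. Given $A'$, the feature $i$ is uniform outside $A'$, so the average of $Q_{A'}[i\in E]$ is at most $e/(d-T)\le2e/d$. Jensen's inequality yields
$$\frac1{9T^2}\le\frac{2e}d\exp(N\chi),$$
which rearranges to the claim. ∎

*Proof of Theorem 3(b).* Draw $\sigma$ and define the $\pm1$-valued function $g$ as in Section 3.3. For every $B$ with $|B|\le T$, estimate $\delta_g(B)$ by the empirical mean of
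$$g(z)\big(1-\mathbb I(z\cap B=\emptyset)/q_{|B|}\big).$$
This variable has second moment at most $\mu/q$ and magnitude at most $\max\{1,\mu/q\}$. By (2), $\gamma\max\{1,\mu/q\}\le\mu/q$. Bernstein's inequality therefore bounds the probability of an error above $\gamma/8$ by $2\exp(-\Omega(N/M))$. There are at most $(d+1)^T$ sets. So $O(TM\log d)$ votes make all errors at most $\gamma/8$ with probability at least $0.9$.

Let $\mathcal F$ be the family of sets whose estimate has magnitude at least $3\gamma/8$. If all estimates are accurate, every $B\in\mathcal F$ has $|\delta_g(B)|\ge\gamma/4$. By Lemma 3 with $s=1$, some distribution on lists of at most $C_1M$ features then meets each $B\in\mathcal F$ with probability at least $0.3$. Finding such a distribution is a finite linear program that depends only on $\mathcal F$, so it needs no further votes. The method solves it and samples a list. If the program is infeasible, it returns the empty list.

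By Lemma 1, the modified set has shift of magnitude at least $\gamma/2$ with probability at least $1/2$. In that case it belongs to $\mathcal F$ whenever the estimates are accurate. One trial thus succeeds with probability at least $0.5\cdot0.9\cdot0.3=0.135$. The union of six independent trials succeeds with probability above $1/2$. ∎
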